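# The Minimax Error Sensitivity of Exploration-Conscious Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration-conscious agent optimizes its policy knowing that, with probability $\alpha$, its action is replaced by an exploratory one. Shani, Efroni and Mannor (2019) bounded the loss of such an agent by a bias term plus an error sensitivity term, and asked whether its problem is easier than an ordinary Markov Decision Process. In this work, we determine the smallest sensitivity attainable from $n$ simulator calls, for large $n$ and up to a logarithmic factor. With $S$ states, $A$ actions and horizon $H$, it is $\sqrt{\Psi SH^3/n}$, where $\Psi$ is an explicit quantity that replaces the usual factor $A$. For uniform exploration, $\Psi$ passes through four regimes as $\alpha$ grows, and in the last one the sample complexity is $(1-\alpha)^2SA^{3/2}H^{7/2}/\epsilon^2$. Our algorithm samples adaptively, and we prove that sampling all state-action pairs equally can be polynomially worse. We also strengthen the original deterministic bound.

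## 1 Introduction

Reinforcement Learning (RL) agents often explore by a fixed rule: with probability $\alpha$ they discard the chosen action and draw one from a policy $\pi_0$. An *exploration-conscious* agent looks for the policy that performs best under this rule, called the $\alpha$-optimal policy (John, 1994; Shani et al., 2019).

The main theorem of Shani et al. (2019) describes a tradeoff. A larger $\alpha$ moves the solution away from the optimal policy, but reduces the damage done by a value error of a given size $\delta$. The theorem does not say how much data the agent needs, and its authors left open whether the criterion is easier to solve than a Markov Decision Process (MDP).

A corridor with an exit at each end shows why the answer is delicate. When $\alpha$ is close to one, the agent performs a nearly unbiased random walk. Each decision has little effect, but the effects accumulate and can determine which exit is reached. The exits must then be evaluated accurately. On the other hand, long corridors use many states, so an MDP can contain only a few of them, and a learner can concentrate its samples on their exits. We prove that a tradeoff of this kind holds in every MDP.

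Our contributions are the following:

- We prove a finite-sample bias-sensitivity bound for every $\alpha$ and $\pi_0$. Its leading term improves polynomially on what the known results give.
- We prove a matching lower bound on the sensitivity. This answers the question of Shani et al. for the $\alpha$-optimal criterion, in terms of sample complexity at high accuracy.
- We give a deterministic bound that contains their theorem and has the best possible coefficient on the Bellman residual.

## 2 Preliminaries

We consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $S$ states, $A\ge2$ actions, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. Its Bellman operators are $T^\pi$ and $T$, and its optimal value is $v^*$. For a stationary policy $\pi$, let $f^\pi(s)=\sum_a\pi(a|s)f(s,a)$. We write $\|\cdot\|$ for the max norm and $\mathrm{sp}(v)=\max v-\min v$. Inequalities and absolute values are entrywise, as are products and functions of vectors. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

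Fix $\alpha\in[0,1)$ and a policy $\pi_0$, and set
$$\beta=1-\alpha,\qquad p=\min_{s,a}\pi_0(a|s),\qquad M=1/p\in[A,\infty].$$
The *surrogate MDP* $\mathcal M_\alpha$ has kernel $P_\alpha=\beta P+\alpha P^{\pi_0}$, reward $r_\alpha=\beta r+\alpha r^{\pi_0}$ and Bellman operators $T^\pi_\alpha=\beta T^\pi+\alpha T^{\pi_0}$ and $T_\alpha=\beta T+\alpha T^{\pi_0}$. The value of $\pi$ in $\mathcal M_\alpha$ is
$$v^\pi_\alpha=G^\pi r^\pi_\alpha,\qquad G^\pi=(I-\gamma P^\pi_\alpha)^{-1}.$$
This is also the value of the mixture $\beta\pi+\alpha\pi_0$ in the original MDP. The matrix $G^\pi$ is nonnegative with row sums $H$, so $(G^\pi f)^2\le HG^\pi f^2$.

Let $\pi^*_\alpha$ be a deterministic optimal policy of $\mathcal M_\alpha$, with value $v^*_\alpha$. We call $\mathcal E(\pi)=\|v^*_\alpha-v^\pi_\alpha\|$ the *sensitivity* term. Let $L=\|v^*-T^{\pi_0}v^*\|$. Since $\|v^*-T_\alpha v^*\|=\alpha L$ and $T_\alpha$ is a $\gamma$-contraction,
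$$\|v^*-v^\pi_\alpha\|\le\alpha LH+\mathcal E(\pi).\tag{1}$$
Theorem 4 of Shani et al. (2019) states that if $\|\hat v-v^*_\alpha\|=\delta$ and $\hat\pi$ is greedy w.r.t. $\hat v$, then
$$\|v^*-v^{\hat\pi}_\alpha\|\le\alpha LH+2\beta\gamma\delta H.\tag{2}$$
They also show that each term is tight as a function of these parameters.

## 3 Performance bounds for the $\alpha$-optimal criterion

In this section we improve the sensitivity term of (2), first for a given value estimate and then for a given number of samples.

### 3.1 Sensitivity to value errors

An error with a small Bellman residual does less harm than (2) suggests (see proof in Appendix A).

**Theorem 1.** *Let $\hat\pi$ be a deterministic greedy policy w.r.t. $\hat v$, and let*
$$\kappa=\frac{\gamma\beta}{\sqrt{(1-\gamma\alpha)^2+4\gamma(1-\gamma)\alpha p}}.$$
*For every $v\in\mathbb R^S$,*
$$\mathcal E(\hat\pi)\le H\big(\gamma\beta\,\mathrm{sp}(\hat v-v)+\kappa\,\mathrm{sp}(T_\alpha v-v)\big).$$
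*No smaller function of $(\alpha,\gamma,p)$ can replace $\kappa$.*

Taking $v=v^*_\alpha$ and using (1) recovers (2). Taking $v=\hat v$ gives $\mathcal E(\hat\pi)\le2\kappa H\|T_\alpha\hat v-\hat v\|$. In this inequality, the bound of Williams and Baird (1993) has $\gamma$ in place of $\kappa$, and the sensitivity term of (2) gives $\gamma\beta H$. Both are at least $\kappa$. For $p=1/2$, $\beta=1/H$ and large $H$, both are close to $1$, whereas $\kappa\sim(2H)^{-1/2}$.

### 3.2 Sensitivity to sampling errors

Now suppose that the learner knows everything except $P$. It makes at most $n$ queries to a generative model. A query $(s,a)$ may depend on earlier answers, and returns an independent draw from $P(\cdot|s,a)$.

**Definition 1.** The *effective number of actions* is $\Psi=\Psi_1+\Psi_2$, where
$$\Psi_1=\min\{\beta A,\ \beta^2AH,\ \beta^2M\},$$
$$\Psi_2=\min\{1,\ \beta^2H^2,\ \beta M,\ \beta^2M^{3/2}H^{1/2},\ \beta^2M^2S\}.$$

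Intuitively, $\Psi_1$ is the cost of learning what the chosen actions do, and $\Psi_2$ is the cost of learning what $\pi_0$ does afterwards. The next two theorems are our main result (see proofs in Appendices C and D).

**Theorem 2.** *Let $\zeta\in(0,1)$ and $\Lambda=\log(8SAH/\zeta)$. For every MDP, $\alpha$, $\pi_0$ and $n$, Algorithm 1 makes at most $n$ queries and, with probability at least $1-\zeta$,*
$$\|v^*-v^{\hat\pi}_\alpha\|\le\underbrace{\alpha LH}_{\rm Bias}+\underbrace{C\Lambda\left(\sqrt{\frac{\Psi SH^3}{n}}+\frac{S^2AH^3}{n}\right)}_{\rm Sensitivity}.$$
*Here $C$ is universal, and the second term bounds $\mathcal E(\hat\pi)$.*

**Theorem 3.** *Let $S\ge4$, $\gamma\ge1/2$ and $n\ge SAH$. Assume $A\ge3$ and $p\in[0,1/A]$, or $A=2$ and $p=1/2$. Let $\pi_0$ give probability $p$ to each of the first $A-1$ actions in every state. For every algorithm that makes at most $n$ queries and returns a stationary policy $\hat\pi$, there is an MDP on which, with probability at least $1/4$,*
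$$\mathcal E(\hat\pi)\gtrsim\sqrt{\Psi SH^3/n}.$$

Consequently, for $\epsilon\le c\Psi/(SA)$ with a small universal $c$, the minimax number of queries needed for $\mathcal E(\hat\pi)\le\epsilon$ is
$$\widetilde\Theta\big(\Psi SH^3/\epsilon^2\big).$$
Theorem 3 includes uniform exploration, where $M=A$. In that case, for $A\le H\le AS^2$, there are four regimes.

| Range of $\beta=1-\alpha$ | Sample complexity, up to logarithms |
|---|---|
| $A^{-1/2}\le\beta\le1$ | $\beta^2SAH^3/\epsilon^2$ |
| $A^{-1}\le\beta\le A^{-1/2}$ | $SH^3/\epsilon^2$ |
| $(AH)^{-1/2}\le\beta\le A^{-1}$ | $\beta SAH^3/\epsilon^2$ |
| $\beta\le(AH)^{-1/2}$ | $\beta^2SA^{3/2}H^{7/2}/\epsilon^2$ |

An ordinary MDP requires $\widetilde\Theta(SAH^3/\epsilon^2)$ queries. Thus the $\alpha$-optimal criterion is as hard as an MDP when $\alpha$ is bounded away from one, and in general it is easier by the factor $A/\Psi$.

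For comparison, one can run a minimax-optimal MDP method on $\mathcal M_\alpha$ and take the better of its own guarantee and (2). This gives $A\min\{1,\beta^2H^2\}$ in place of $\Psi$. That quantity is always at least $\Psi/2$. In the setting of the table, with $\beta\le1/H$, it exceeds $\Psi$ by a factor of order $H^{3/2}/\sqrt A$. Moreover, no analysis of equal sampling can yield Theorem 2 (see proof in Appendix D).

**Proposition 4.** *In the setting of Theorem 3, let $A=2$, $\beta=H^{-1/2}$ and $S\ge\sqrt H$, so that $\Psi\asymp H^{-1/2}$. For algorithms that query all state-action pairs equally often, Theorem 3 holds with $1$ in place of $\Psi$.*

## 4 Algorithm

We treat $\pi_0$ as an additional action $0$, with $P(\cdot|s,0)=P^{\pi_0}(\cdot|s)$ and $r(s,0)=r^{\pi_0}(s)$. It can be sampled with one query. An estimation error in action $0$ affects all policies, and so largely cancels when two policies are compared. The following proposition allocates samples so as to exploit this cancellation (see proof in Appendix B).

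**Proposition 5.** *Let $\lambda=\log(8S^2H^2)$. Let $P$ be any kernel, and let $w:\mathcal S\to[1/H,2]$ satisfy $G^\pi w\le8$ for all $\pi$. One can construct $\nu:\mathcal S\to[0,\infty)$ with $\sum_t\nu(t)\le2S$, and a set $\mathcal C$ of at most $S(A+1)$ vectors, with the following property. If $\xi\in\mathbb R^S$ satisfies*
$$|c\cdot\xi|\le\|c\|_\nu:=\Big(\sum_t\frac{c(t)^2w(t)^2}{1+\nu(t)}\Big)^{1/2}\quad\text{for all }c\in\mathcal C,$$
*then $\|(G^\pi-G^{\pi'})\xi\|\lesssim\sqrt{\lambda\Psi_2}$ for all $\pi,\pi'$.*

Here $w$ plays the role of a normalized variance, and $1+\nu$ is the relative number of samples taken at each state.

**Algorithm 1** (Two-stage $\alpha$-optimal planning). Set $N=\lfloor n/(8SA)\rfloor$ and $m=AN$. If $N=0$, return any policy.

1. Query each pair in $\mathcal S\times\mathcal A$ exactly $N$ times. Let $\tilde P$ be the empirical kernel and $\tilde v$ its $\alpha$-optimal value.
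2. For $a\in\mathcal A\cup\{0\}$, set $w(s,a)=H^{-2}\big(\mathrm{Var}_{\tilde P(\cdot|s,a)}(\tilde v)+H\big)$. Write $w_0=w(\cdot,0)$.
3. If $\alpha\ge1/2$, obtain $\nu$ from Proposition 5 applied to $(\tilde P,w_0)$. Otherwise set $\nu=0$.
4. Draw $n(s,a)$ fresh next states from each pair, where
$$n(s,0)=\lceil m(1+\nu(s))\rceil,\qquad n(s,a)=\Big\lceil N+\frac{m\,w(s,a)}{\sum_{a'\in\mathcal A}w(s,a')}\Big\rceil\quad(a\in\mathcal A).$$
Let $\hat g(s,a)$ be the average of $r(s,a)+\gamma\tilde v(s')-\tilde v(s)$ over these draws.
5. Return a deterministic optimal policy $\hat\pi$ of the MDP with kernel $\tilde P_\alpha$ and reward $\beta\hat g(s,a)+\alpha\hat g(s,0)$.

Step 1 uses $Sm$ queries. Step 4 uses at most $4Sm$ for action $0$ and $3Sm$ for the others, so the total is at most $n$. The algorithm solves two MDPs and inverts a constant expected number of $S\times S$ matrices.

## 5 Relation to existing work

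The surrogate MDP and the bias bound (1) are due to Shani et al. (2019). The same criterion appears in the adherence-aware MDPs of Grand-Clément and Pauphilet (2022), where $\beta$ is the probability that a recommendation is followed. Chen et al. (2023) give learning guarantees for a related episodic model, but their rates do not depend on the adherence level.

For ordinary MDPs, the rate $SAH^3/\epsilon^2$ goes back to Azar et al. (2013). Zurek and Chen (2026) prove that, with equal sampling, both the value error and the policy loss of the plug-in method are at most $37\sqrt{SAH^3\log(16SA/\zeta)/n}$ with probability $1-\zeta$. This is the baseline used in Section 3.2. It has no $1/n$ term and a smaller logarithmic factor, so it remains preferable for small $n$ or when $\Psi\asymp A$. Narang et al. (2024) estimate differences between policies to obtain instance-dependent bounds in episodic RL. Proposition 5 follows that principle and gives an explicit worst-case allocation for mixture policies.

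Several of our tools have earlier sources. Lemma 6 is a version of the total variance bound of Azar et al. (2013). Recentering at a pilot value follows Sidford et al. (2018). Lemma 10 uses the standard random hitting set argument, and Lemma 11 adapts the entropy bound of Neyman (2013) on martingales of probabilities. The reduction to one extremal pair of distributions in Appendix A is in the spirit of Kairouz et al. (2015). For $p=0$, the constant $\kappa$ matches the tight simulation lemma of Lobel and Parr (2024). The first construction in Appendix D is a variant of the usual bandit-type instance.

## 6 Summary

We determined how much exploration-consciousness reduces the sensitivity to sampling errors: the number of actions in the minimax rate is replaced by $\Psi$. The hard instances for the new regimes are corridors, and an adaptive allocation shows that no MDP is harder.

Our bounds match up to logarithms, and only once the $n^{-1/2}$ term dominates. The lower bound concerns the sensitivity term alone. The minimax rate at low accuracy, and the corresponding rate for Gaussian exploration, remain open.

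## A Proof of Theorem 1

Greediness gives $Tv-T^{\hat\pi}v\le\gamma\,\mathrm{sp}(\hat v-v)$. Since $v^\pi_\alpha-v=G^\pi(T^\pi_\alpha v-v)$ for every $\pi$,
$$0\le v^*_\alpha-v^{\hat\pi}_\alpha\le(G^{\pi^*_\alpha}-G^{\hat\pi})(T_\alpha v-v)+H\gamma\beta\,\mathrm{sp}(\hat v-v).$$
A row of $G^\pi/H$ is the law of the state at an independent time $\tau$ with $\Pr(\tau=i)=(1-\gamma)\gamma^i$. It suffices to show that, for deterministic $\pi,\pi'$ and a common initial state, these laws are within total variation distance $\kappa$.

Let $Z_1,Z_2,\dots$ be i.i.d., equal to $+1$ with probability $p_+=\beta+\alpha p$, to $-1$ with probability $p_-=\alpha p$, and to $0$ otherwise. At step $i$, if $\pi(s)\ne\pi'(s)$, play $\pi(s)$ when $Z_i=1$ and $\pi'(s)$ when $Z_i=-1$. When $Z_i=0$, draw from the normalized measure $\pi_0(\cdot|s)-p\mathbf 1_{\pi(s)}-p\mathbf 1_{\pi'(s)}$. If $\pi(s)=\pi'(s)$, ignore $Z_i$ and play the common mixture.

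This rule implements the mixture of $\pi$. After exchanging $p_+$ and $p_-$, it implements the mixture of $\pi'$. The likelihood ratio of the two laws of $(\tau,Z_1,\dots,Z_\tau)$ is $(p_+/p_-)^W$, where $W=\sum_{i\le\tau}Z_i$. By data processing, the distance is at most $\mathbb E\,\mathrm{sign}(W)$.

To compute this expectation, put $c_0=1-\gamma+\gamma(p_++p_-)$ and
$$D=c_0^2-4\gamma^2p_+p_-=(1-\gamma\alpha)^2+4\gamma(1-\gamma)\alpha p.$$
Let $c=(c_0+\sqrt D)/2$ and $x_\pm=\gamma p_\pm/c<1$. For $|z|=1$,
$$\mathbb Ez^W=\frac{1-\gamma}{c_0-\gamma p_+z-\gamma p_-/z}=\frac{1-\gamma}{c(1-x_+z)(1-x_-/z)}.$$
So $W$ is distributed as the difference of independent geometric variables with ratios $x_+$ and $x_-$. Hence
$$\mathbb E\,\mathrm{sign}(W)=\frac{x_+(1-x_-)-x_-(1-x_+)}{1-x_+x_-}=\frac{\gamma\beta}{\sqrt D}=\kappa.$$

For tightness, take states $\{-\ell,\dots,\ell\}$ with absorbing ends and reward $(1+\mathrm{sign}\,s)/2$. Two actions, each of $\pi_0$-probability $p$, move right and left. Any other action stays. For $v=\hat v=0$, the residual has span $1$ and always moving left is greedy. Its loss at state $0$, relative to always moving right, tends to $H\kappa$ as $\ell\to\infty$. ∎

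## B Proof of Proposition 5

We first prove two variance lemmas. We then construct the allocation for a stopped chain, and finally choose where to stop it. Write $G=G^{\pi_0}$. Lemmas 7–11 assume $M<\infty$.

### B.1 Variance bounds

**Lemma 6.** *Let $P'$ be a stochastic matrix, $G'=(I-\gamma P')^{-1}$ and $\mathrm{Var}_{P'}(z)=P'z^2-(P'z)^2$. Suppose $0\le z\le Z$ for a scalar $Z$, and $\gamma P'z\le z+d$ with $d\ge0$. Then $G'\mathrm{Var}_{P'}(z)\le3Z^2+2ZG'd$.*

*Proof.* Let $y=Z-z\in[0,Z]$. Then $P'y\ge\gamma P'y\ge y-Z/H-d$, so $y^2-(P'y)^2\le2Z(Z/H+d)$. Therefore
$$\mathrm{Var}_{P'}(z)=\mathrm{Var}_{P'}(y)\le-(I-\gamma P')y^2+3Z^2/H+2Zd.$$
Apply $G'$. ∎

**Lemma 7.** *If $\beta^2MH\le1/16$, then $\|G^\pi f\|\le2\|Gf\|$ for all $\pi$ and $f\ge0$.*

*Proof.* Let $z=G^\pi f$, $Z=\|z\|$, $d=\gamma\beta|(P^\pi-P^{\pi_0})z|$ and $W=\|Gd\|$. From
$$z=f+\gamma P^{\pi_0}z+\gamma\beta(P^\pi-P^{\pi_0})z$$
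we get $Z\le\|Gf\|+W$ and $\gamma P^{\pi_0}z\le z+d$. Every action has $\pi_0$-probability at least $1/M$, so $d^2\le\beta^2M\,\mathrm{Var}_{P^{\pi_0}}(z)$. Lemma 6 gives
$$W^2\le H\|Gd^2\|\le(3Z^2+2ZW)/16.$$
Thus $(2W-Z)(8W+3Z)\le0$, and $W\le Z/2$. ∎

### B.2 An allocation for a stopped chain

Fix $R\subseteq\mathcal S$. Let $Q_a(s,s')=\gamma P(s'|s,a)\mathbf 1\{s'\notin R\}$, let $Q^\pi$ be its row-wise average under $\pi$, and set
$$Q=Q^{\pi_0},\qquad F=(I-Q)^{-1},\qquad F^\pi=(I-\alpha Q-\beta Q^\pi)^{-1},\qquad u=Fw.$$
Note that $1/H\le u\le Gw\le8$.

Let $(s_i)$ follow $\pi_0$. Define $\tau=\min\{i\ge1:s_i\in R\}$, $\tau_s=\min\{i\ge0:s_i=s\}$, and the matrix $h(x,s)=\mathbb E_x[\gamma^{\tau_s};\tau_s<\tau]$. The strong Markov property gives
$$h(x,s)F(s,t)=\mathbb E_x\sum_{\tau_s\le i<\tau}\gamma^i\mathbf 1\{s_i=t\}\le F(x,t),\tag{3}$$
with equality when $t=s$. The influence of a decision at $s$ on the visits to $t$ is measured by
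$$c_{s,a}(t)=((Q_a-Q)F)(s,t),\qquad b(s,t)=\max_a|c_{s,a}(t)|.$$

**Lemma 8.** *For all $x,s,t$, we have $F(x,s)b(s,t)\le2Mh(x,s)F(s,t)\le2MF(x,t)$. In particular, $Fb\le2MhF$ as matrices.*

*Proof.* Fix $s,t$, and let a bar denote the average over $a\sim\pi_0(\cdot|s)$. Put $y_a=(Q_aF)(s,t)$ and $\rho_a=(Q_ah)(s,s)\le1$. Since $QF=F-I$, we have $\bar y\le F(s,t)$ and $\bar\rho=1-1/F(s,s)$. By (3), $y_a\ge\rho_aF(s,t)$. So $(\bar y-y_a)_+\le(1-\rho_a)F(s,t)$, and
$$b(s,t)\le M\sum_a\pi_0(a|s)|y_a-\bar y|=2M\sum_a\pi_0(a|s)(\bar y-y_a)_+\le\frac{2MF(s,t)}{F(s,s)}.$$
Multiply by $F(x,s)=h(x,s)F(s,s)$ and use (3). ∎

We now define the allocation. Each state divides one unit of budget among the states it influences, and the states of $R$ share $S$ further units. Let $B=bw$ and $\omega(s,t)=b(s,t)w(t)/B(s)$, with $0/0=0$. Set
$$\nu(t)=\sum_s\omega(s,t)+\frac S{|R|}\sum_{x\in R}\frac{F(x,t)w(t)}{u(x)},\tag{4}$$
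omitting the second term if $R=\emptyset$. Then $\sum_t\nu(t)\le2S$. Let $\sigma(s)=\|b(s,\cdot)\|_\nu$.

**Lemma 9.** *We have $(F\sigma)^2\le2Mu\,(FB)$. For $x\in R$, we also have $\|F(x,\cdot)\|_\nu\le\sqrt{|R|/S}\,u(x)$.*

*Proof.* Write $\sigma^2=Bk$, where
$$k(s)=\sum_t\frac{b(s,t)w(t)\omega(s,t)}{1+\nu(t)}.$$
By Lemma 8 and (4),
$$(Fk)(x)\le2M\sum_tF(x,t)w(t)\frac{\sum_s\omega(s,t)}{1+\nu(t)}\le2Mu(x).$$
Cauchy–Schwarz gives $(F\sigma)^2\le(FB)(Fk)$, which proves the first claim. The second follows from $\nu(t)\ge SF(x,t)w(t)/(|R|u(x))$. ∎

The next two lemmas provide two ways to control $FB$.

**Lemma 10.** *For every $K\ge1$ there is a set $R$ with $|R|\le4\lambda S/K$ and $hu\le Ku$. If $K\ge S$, one can take $R=\emptyset$.*

*Proof.* Let $D_i$ be the number of distinct states among $s_0,\dots,s_i$. By (3),
$$(hu)(x)=\mathbb E_x\sum_{i<\tau}\gamma^iw(s_i)D_i.$$
This proves the last claim, since $D_i\le S$. If $K\le2\lambda$, take $R=\mathcal S$, for which $h=I$.

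Otherwise $K>4$. Include each state in $R$ independently with probability $2\lambda/K$. We have $hu\le(K-1)u+\varrho$, where
$$\varrho(x)=2S\,\mathbb E_x\sum_i\gamma^i\mathbf 1\{i<\tau,\ D_i>K-1\}.$$
If $D_i>K-1$, then $s_1,\dots,s_i$ contain at least $K/2$ distinct states. The set $R$ misses all of them with probability at most $e^{-\lambda}$. Hence $\sum_x\varrho(x)$ has mean at most $2S^2He^{-\lambda}=1/(4H)$.

By Markov's inequality, with probability at least $1/4$ both $\varrho\le1/H\le u$ and $|R|\le4\lambda S/K$ hold. The conclusions of the lemma can be checked by one matrix inversion, so $R$ can be found by repeated draws. ∎

**Lemma 11.** *If $R=\emptyset$ and $M\le H$, then $FB\le24\lambda\sqrt{MH}$.*

*Proof.* Let $f_t(s)=F(s,t)w(t)$, so that $\sum_tf_t=u\le8$ and $Qf_t\le f_t$. The function $\psi(y)=y\log(8e/y)$ is concave and increasing on $[0,8]$, with $\psi(0)=0$.

For fixed $s,t$, put $y_a=(Q_af_t)(s)$ and $\bar y=(Qf_t)(s)$. Define
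$$j_t(s)=\psi(\bar y)-\sum_a\pi_0(a|s)\psi(y_a)=\sum_a\pi_0(a|s)\,y_a\log\frac{y_a}{\bar y}.$$
Monotonicity gives $\psi(\bar y)\le\psi(f_t(s))$, and Jensen's inequality gives $\psi(y_a)\ge(Q_a\psi(f_t))(s)$. Thus $j_t\le(I-Q)\psi(f_t)$. For $j=\sum_tj_t$, it follows that
$$Fj\le\sum_t\psi(f_t)\le S\psi(8/S)\le8\lambda.$$

The inequality $y\log(y/\bar y)-y+\bar y\ge(\sqrt y-\sqrt{\bar y})^2$ implies $(\sqrt{y_a}-\sqrt{\bar y})^2\le Mj_t(s)$ for every $a$. Therefore
$$b(s,t)w(t)=\max_a|y_a-\bar y|\le2\sqrt{Mf_t(s)j_t(s)}+Mj_t(s).$$
Summing over $t$ and using Cauchy–Schwarz gives $B\le2\sqrt{8Mj}+Mj$. The rows of $F$ sum to $H$, so $FB\le16\sqrt{MH\lambda}+8M\lambda\le24\lambda\sqrt{MH}$. ∎

### B.3 Completing the proof

**Case 1: $M>H$ or $\beta M>1/6$.** Definition 1 gives $\Psi_2\gtrsim\min\{1,\beta^2H^2\}$. Take $\nu=0$, and let $\mathcal C$ consist of the unit vectors. Then $|\xi|\le w$, so $\|G^\pi\xi\|\le8$ for all $\pi$. Also
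$$\|(G^\pi-G)\xi\|=\gamma\beta\|G^\pi(P^\pi-P^{\pi_0})G\xi\|\le16\beta H.$$
These two bounds prove the claim.

In the remaining cases $M\le H$ and $\beta M\le1/6$. Put $K=\min\{1/(6\beta M),S\}\ge1$. Then
$$\Psi_2\ge\beta^2M^2\min\{K,\sqrt{H/M}\}.\tag{5}$$
For a set $R$ chosen below, take $\nu$ from (4). Let $\mathcal C$ consist of all the vectors $c_{s,a}$ and the rows $F(x,\cdot)$ with $x\in R$. Since $F^\pi-F=\beta F^\pi(Q^\pi-Q)F$ and $\|c_{s,a}\|_\nu\le\sigma(s)$,
$$|F^\pi\xi-F\xi|\le\beta F^\pi\sigma.\tag{6}$$
It suffices to bound $\|G^\pi\xi-F\xi\|$, because $F\xi$ does not depend on $\pi$.

**Case 2: $\sqrt{H/M}\le K$.** Take $R=\emptyset$, so that $F=G$ and $F^\pi=G^\pi$. Here $\beta^2MH\le1/36$. By (6) and Lemmas 7, 9 and 11,
$$\|G^\pi\xi-F\xi\|^2\le4\beta^2\|F\sigma\|^2\lesssim\lambda\beta^2M^{3/2}H^{1/2}.$$
By (5), the right side is at most $\lambda\Psi_2$.

**Case 3: $K<\sqrt{H/M}$.** Take $R$ from Lemma 10, with $R=\emptyset$ if $K=S$. Lemma 8 gives $FB\le2Mhu\le2MKu$. Hence $F\sigma\le2M\sqrt K\,u$ by Lemma 9.

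Consider the expansion
$$F^\pi=\sum_{i\ge0}F\big(\beta(Q^\pi-Q)F\big)^i.$$
By Lemma 8, the absolute value of its $i$-th term is at most $\beta^iFb^i\le(2\beta Mh)^iF$. Since $2\beta Mhu\le u/3$ and $u>0$, the series converges, and
$$F^\pi\sigma\le3M\sqrt K\,u,\qquad F^\pi w\ge u-\sum_{i\ge1}3^{-i}u=u/2.$$

Let $\chi=3\beta M\sqrt K+\sqrt{|R|/S}$. By (6) and Lemma 9, $|F^\pi\xi-F\xi|\le\chi u\le8\chi$ everywhere, and $|F^\pi\xi|\le\chi u$ on $R$. The resolvent identity gives
$$G^\pi=F^\pi+U^\pi F^\pi,\qquad U^\pi=\gamma G^\pi P^\pi_\alpha\,\mathrm{diag}(\mathbf 1_R)\ge0.$$
The columns of $U^\pi$ outside $R$ vanish, so
$$|U^\pi F^\pi\xi|\le\chi U^\pi u\le2\chi U^\pi F^\pi w\le2\chi G^\pi w\le16\chi.$$
Thus $\|G^\pi\xi-F\xi\|\le24\chi$.

If $R\ne\emptyset$, then $K=1/(6\beta M)$ and $\sqrt{|R|/S}\le12\beta M\sqrt{K\lambda}$. So in either case $\chi\lesssim\beta M\sqrt{K\lambda}\le\sqrt{\lambda\Psi_2}$, by (5). ∎

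## C Proof of Theorem 2

By (1), it suffices to bound $\mathcal E(\hat\pi)$. Let $\eta=\sqrt{2S\Lambda/N}$. If $N=0$ or $\eta H>1/2$, then $n\lesssim\Lambda S^2AH^2$, and the claim follows from $\mathcal E\le H$. So assume $\eta H\le1/2$, which implies $N\ge H\Lambda$.

**The first stage.** Apply Hoeffding's inequality to each subset of $\mathcal S$ and each state-action pair. All rows of $\tilde P$ are within $\ell_1$ distance $\eta$ of those of $P$, except with probability $SA\,2^Se^{-S\Lambda}\le\zeta/4$. Condition on such an outcome and on the allocation. By contraction, $\|\tilde v-v^*_\alpha\|\le\eta H^2$.

Let $\tilde G^\pi=(I-\gamma\tilde P^\pi_\alpha)^{-1}$. For every $\pi$ we have $0\le\tilde v\le H$ and $\gamma\tilde P^\pi_\alpha\tilde v\le\tilde v$. The variance under a mixture is at least the average of the variances. This fact and Lemma 6 with $d=0$ give
$$\tilde G^\pi(\beta w^\pi+\alpha w_0)\le4,\qquad\sum_{a\in\mathcal A}w(s,a)\le Mw_0(s).\tag{7}$$
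Also $1/H\le w\le2$. These bounds hold for every outcome of step 1, so Proposition 5 is always applicable in step 3.

**The second stage.** Let $g=r+\gamma P\tilde v-\tilde v$, $\xi=\hat g-g$ and $\xi_0=\xi(\cdot,0)$. We have
$$\mathrm{Var}_{P(\cdot|s,a)}(\tilde v)\le\mathrm{Var}_{\tilde P(\cdot|s,a)}(\tilde v)+\eta H^2\le H^2w(s,a).$$
For a fixed vector $c$, the quantity $c\cdot\xi$ is therefore a sum of independent centered variables with total variance at most
$$V=\sum_{s,a}c(s,a)^2H^2w(s,a)/n(s,a).$$
Each summand is bounded by $\max_{s,a}H|c(s,a)|/n(s,a)\le\sqrt{VH/N}\le\sqrt{V/\Lambda}$. Bernstein's inequality gives $|c\cdot\xi|\le3\sqrt{V\Lambda}$, except with probability $2e^{-\Lambda}$.

Apply this to every coordinate of $\xi$ and, if $\alpha\ge1/2$, to $c\cdot\xi_0$ for every $c\in\mathcal C$. There are at most $3SA$ events, so they all hold except with probability $3\zeta/4$. Put $\theta=3\sqrt{\Lambda H^3/m}$. Using $w_0\le Hw_0^2$, we obtain
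$$|\xi_0|\le\theta w_0,\qquad|c\cdot\xi_0|\le\theta\|c\|_\nu\quad(c\in\mathcal C),$$
$$\xi(s,a)^2\le\frac{\theta^2}H\min\{Aw(s,a),\,Mw_0(s)\}\quad(a\in\mathcal A).$$

For every deterministic $\pi$, Cauchy–Schwarz and (7) now give
$$\|\beta\tilde G^\pi\xi^\pi\|^2\le\theta^2\min\{4\beta A,\ 2\beta^2AH,\ 4\beta^2M/\alpha\}\le8\theta^2\Psi_1.$$
When $\alpha<1/2$, the last step uses $4\beta A\le8\beta^2M$.

If $\alpha\ge1/2$, Proposition 5 gives $\|(\tilde G^\pi-\tilde G^{\pi'})\xi_0\|\lesssim\theta\sqrt{\lambda\Psi_2}$. If $\alpha<1/2$, then $\|\alpha\tilde G^\pi\xi_0\|\le4\theta$ by (7), and $\Psi\ge1/2$. In both cases $\Xi^\pi=\tilde G^\pi(\beta\xi^\pi+\alpha\xi_0)$ satisfies
$$\|\Xi^\pi-\Xi^{\pi'}\|\lesssim\theta\sqrt{\lambda\Psi}\quad\text{for all deterministic }\pi,\pi'.\tag{8}$$

**The returned policy.** We have $G^\pi(\beta g^\pi+\alpha g(\cdot,0))=v^\pi_\alpha-\tilde v$. By the resolvent identity, the value of $\pi$ in the MDP of step 5 is
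$$v^\pi_\alpha-\tilde v+\Xi^\pi+\gamma\tilde G^\pi(\tilde P^\pi_\alpha-P^\pi_\alpha)(v^\pi_\alpha-\tilde v).$$
The last term has norm at most $\eta H(\mathcal E(\pi)+\eta H^2)$. In this MDP, $\hat\pi$ is at least as good as $\pi^*_\alpha$ in every state. Hence
$$\mathcal E(\hat\pi)\le\|\Xi^{\hat\pi}-\Xi^{\pi^*_\alpha}\|+\tfrac12\mathcal E(\hat\pi)+2\eta^2H^3.$$
The theorem follows from (8), $\lambda\le2\Lambda$ and $N\ge n/(16SA)$. ∎

## D Proofs of Theorem 3 and Proposition 4

We prove the bound separately for $\Psi_1$ and $\Psi_2$, using a standard change of measure.

Consider a base MDP and $J$ alternatives with the same rewards. Suppose the alternatives differ from the base on disjoint sets of state-action pairs, and that the KL divergence from a base row to its modification is at most $J/(2n)$. Under the base MDP, one of these sets receives at most $n/J$ queries in expectation. By the chain rule and Pinsker's inequality, the output laws under the base and this alternative are within total variation distance $1/2$. If no policy has $\mathcal E<\epsilon$ in both MDPs, then in one of them $\mathcal E(\hat\pi)\ge\epsilon$ with probability at least $1/4$.

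Let $k=\max\{2,A-1\}$. Each of the actions $1,\dots,k$ has $\pi_0$-probability $p$.

### D.1 The term $\Psi_1$

Let $z=\min\{1/\beta,H,M/A\}\ge1$, so that $\Psi_1=\beta^2Az$. Put $\rho=z/(2H)$.

There are two absorbing states, with rewards $1$ and $0$. Every other state $x$ has reward $1/2$. From $x$, an action $a\le k$ moves to the two absorbing states with probabilities $\rho(1+\Delta_{x,a})/2$ and $\rho(1-\Delta_{x,a})/2$ respectively, and otherwise stays. The remaining action, if there is one, always stays.

In the base MDP, $\Delta_{x,1}=\Delta$ and all other $\Delta_{x,a}$ vanish. For $2\le a\le k$, the alternative $(x,a)$ changes $\Delta_{x,a}$ to $2\Delta$. Thus $J=(S-2)(k-1)\ge SA/6$. Take $\Delta^2=J/(32n\rho)$, which is at most $1/16$ because $n\ge SAH$. The divergence of a modified row is
$$-\tfrac\rho2\log(1-4\Delta^2)\le3\rho\Delta^2\le J/(2n).$$

Every mixture policy leaves $x$ with probability at most $\rho(\beta+kp)\le1/H$ per step. Hence $G^\pi(x,x)\ge H/2$, and the expected discount at absorption is at most $1/2$. It follows that
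$$y:=v^*_\alpha(x)-H/2\le\tfrac H4\max_a\Delta_{x,a}.$$
Up to a term independent of the action, the optimal $q$-function of $\mathcal M_\alpha$ at $x$ equals $\beta\gamma\rho(H\Delta_{x,a}/2-y)$ for $a\le k$, and $0$ for the remaining action. So the best action beats every other action by at least $\beta\gamma\rho H\Delta/4\ge\beta z\Delta/16$.

The best action at $x$ is $1$ in the base MDP and $a$ in the alternative $(x,a)$. Any policy gives one of these actions probability at most $1/2$. In the corresponding MDP,
$$\mathcal E(\pi)\ge\frac H2\cdot\frac12\cdot\frac{\beta z\Delta}{16}\gtrsim\sqrt{\Psi_1SH^3/n}.$$

### D.2 The term $\Psi_2$

Fix an integer $1\le\ell\le S/4$. Take $J=\lfloor(S-1)/(2\ell+1)\rfloor\ge S/(8\ell)$ disjoint corridors $\{-\ell,\dots,\ell\}$. All other states are absorbing with reward $0$. In the interior of a corridor, action $1$ moves right, action $2$ moves left, and the other actions stay.

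The end $\pm\ell$ has reward $1$. Under every action, it moves to a fixed absorbing state with probability $(1\mp\Delta)/(2H)$ and otherwise stays. The values of the ends satisfy
$$V_\pm=\frac H{1+\gamma(1\mp\Delta)/2},\qquad V_+-V_-\ge H\Delta/5.$$
Interior states have reward $(V_++V_-)/(2H)$.

Alternative $j$ exchanges the absorption probabilities of the two ends of corridor $j$. Take $\Delta^2=JH/(16n)\le1/16$. Bounding KL by $\chi^2$, the divergence of a modified row is at most $8\Delta^2/H=J/(2n)$.

Start from the center of corridor $j$, and let $\tau$ be the time at which an end is reached. The value of $\pi$ is
$$\frac{V_++V_-}2\pm\frac{V_+-V_-}2\,\Gamma(\pi),\qquad\Gamma(\pi)=\mathbb E[\gamma^\tau\mathrm{sign}(s_\tau)],$$
with the plus sign in the base MDP and the minus sign in alternative $j$. Let $\Gamma$ denote $\Gamma(\pi)$ for the policy that always chooses right. Always choosing left gives $-\Gamma$. So the losses of any policy in the two MDPs sum to at least $\Gamma(V_+-V_-)$, and in one of them
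$$\mathcal E(\pi)\ge\Gamma H\Delta/10\gtrsim\sqrt{\frac{\Gamma^2}{\ell}\cdot\frac{SH^3}n}.\tag{9}$$

It remains to choose $\ell$ so that $\Gamma^2/\ell\gtrsim\Psi_2$. When right is chosen, the walk moves right with probability $p_+=\beta+\alpha p$ and left with probability $p_-=\alpha p$. Note that $2/M\le p_++p_-\le\beta+2/M$.

If $M>H$, take $\ell=1$. Then
$$\Gamma=\frac{\gamma\beta}{1-\gamma+\gamma(p_++p_-)}\gtrsim\min\{1,\beta H\},$$
which suffices.

If $M\le H$, take
$$\ell=\max\Big\{1,\Big\lfloor\min\big\{\tfrac1{\beta M},\sqrt{H/M},\tfrac S4\big\}\Big\rfloor\Big\}.$$
Define $y\in(0,\infty]$ by $\tanh y=\beta/(p_++p_-)$. Reflecting a path from $0$ to $\ell$ multiplies its probability by $(p_-/p_+)^\ell=e^{-2\ell y}$. Therefore
$$\Gamma=\mathbb E[\gamma^\tau]\tanh(\ell y),\qquad\mathbb Es_\tau=\ell\tanh(\ell y).$$
Wald's identity gives $\beta\,\mathbb E\tau=\ell\tanh(\ell y)\le\ell^2\tanh y$. So $\mathbb E\tau\le\ell^2M/2\le H/2$, and $\mathbb E\gamma^\tau\ge1-\mathbb E\tau/H\ge1/2$. Since $y\ge\tanh y\ge\min\{1,\beta M\}/3$,
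$$\Gamma\gtrsim\min\{1,\ell\beta M\}.\tag{10}$$
If $\beta M\ge1$, then $\ell=1$ and $\Gamma^2/\ell\gtrsim1\ge\Psi_2$. Otherwise $\ell\beta M\le1$ and $\Gamma^2/\ell\gtrsim\beta^2M^2\ell\gtrsim\Psi_2$. This proves Theorem 3. ∎

### D.3 Equal sampling

Under the assumptions of Proposition 4, the choice above gives $\ell\gtrsim\sqrt H$, so $\Gamma\gtrsim1$ by (10). With equal sampling, the two ends of a corridor receive at most $2n/S$ queries. We may therefore take $\Delta^2=SH/(32n)$ and keep the total divergence at most $1/2$. The first inequality in (9) then gives $\mathcal E(\hat\pi)\gtrsim\sqrt{SH^3/n}$ with probability at least $1/4$ in one of the two MDPs. ∎
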